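# On the worst-case accuracy of mutual information for linear feature extraction with gaussian classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximization of mutual information (MMI) is known to give Bayes optimal linear features when there are enough features to retain all class information. This paper determines its worst-case accuracy when there are not. Suppose that, in a problem with $K$ classes of known distribution, the best $r$ linear features have accuracy at least $\alpha\in(0,1)$, and that MMI extracts $m\ge r$ features. We fix $\alpha,r,m$ and let $K$ grow. For gaussian classes with a common covariance matrix, the worst-case accuracy of MMI is $(\log K)^{-1/\alpha+o(1)}$ if $m=r$ and $(\log K)^{-(1-\alpha)/\alpha+o(1)}$ if $m>r$. For gaussian classes with different covariance matrices it is $K^{-(1-\alpha)+o(1)}$, the rate given by Fano's inequality. The extremal homoscedastic problems have equiprobable classes, with means on sets of Kakeya type. They include planar problems in which one linear feature is almost always right and every MMI feature is almost always wrong.

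*Keywords:* Linear feature extraction; Mutual information; Bayes error; Fano's inequality; Random projections; Kakeya sets

## 1. Introduction

In discriminant linear feature extraction (DLFE), an observation is replaced by a few linear combinations of its coordinates before it is assigned to one of $K$ classes. The ideal combinations minimize the Bayes error. This error is hard to optimize, so other criteria are used, chiefly linear discriminant analysis (LDA), heteroscedastic discriminant analysis (HDA) [1] and maximization of mutual information (MMI) [2,3].

Petridis and Perantonis [4] related these criteria through a hierarchy of models, which includes the homoscedastic gaussian model (HOG) and Kumar and Andreou's heteroscedastic model (KAH). They proved that MMI is Bayes optimal whenever the number $m$ of features is at least the dimension $d$ of a source subspace carrying all class information. In their Section 7.2 they asked how suboptimal the criteria are when $m<d$.

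For LDA, it is well known that a few outlying classes can spoil the solution [5], and Hamsici and Martinez [6] showed how to search directly for a Bayes optimal feature under the HOG model. The case for MMI rests on general inequalities between equivocation and error [7–9], as used in Refs. [3,4]. Frénay, Doquire and Verleysen [10] studied how mutual information can prefer the worse of two feature sets. In DLFE, however, every subspace is a candidate, and the candidates cannot be designed independently of each other. To our knowledge, no guarantee beyond the general inequalities has been available for the accuracy of MMI when $m<d$, and it was not known whether gaussian problems attain them.

Let the best $r\le m$ features have accuracy at least $\alpha$. For fixed $\alpha\in(0,1)$, $r$ and $m$, and for growing $K$, we answer the question of Ref. [4] by

- proving that, under the HOG model, MMI has accuracy at least a constant times $(\log K)^{-1/\alpha}$, whatever the priors and the dimension of the observation;
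- improving the exponent to $(1-\alpha)/\alpha$ when $m>r$;
- constructing HOG problems which show that both exponents are optimal;
- showing that, under the KAH model, the worst case is $K^{-(1-\alpha)+o(1)}$, so that Fano's inequality gives the right exponent there.

All the constructions have $d\le m+1$. Thus they miss the optimality condition of Ref. [4] by a single feature.

Two ideas are borrowed from geometric measure theory. The first is the averaging argument in Kaufman's proof [11] of Marstrand's projection theorem [12], of which Ref. [13] contains an entropy version. The second is the digit construction of small Kakeya sets, as in Sawyer [14], Keich [15] and Bishop [16]; see also Falconer's sets with prescribed projections [17]. We apply the averaging separately to the successes and the failures of the best classifier, which produces the exponent $1/\alpha$. We then match this exponent by making two groups of classes compete for the projection.

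Section 2 fixes the notation and recalls the bound obtained from Fano's inequality. Section 3 proves the guarantee for the HOG model, and Section 4 shows that it is sharp. Section 5 treats the KAH model and collects the results. Examples follow in Section 6 and open questions in Section 7. The lemmas are proved in Appendix A.

## 2. Foundations

### 2.1. The DLFE problem and the MMI criterion

Let the class $\Omega$ take values in $\{1,\dots,K\}$ with priors $p_k>0$, and let $X\in\mathbb R^n$ be the observation. As in Ref. [4], the distributions are known. Logarithms are natural. For a full rank matrix $A$ with $n$ rows, let

$$\pi_A=p(\Omega\mid A^\top X)$$

be the posterior probability of the true class. The *accuracy* and the *equivocation* of $A$ are

$$P_c(A)=\mathbb E\Big[\max_k p(k\mid A^\top X)\Big],\qquad H(A)=\mathbb E[-\log\pi_A].$$

The Bayes error of the features is $1-P_c(A)$. Both quantities depend only on the column space of $A$, so we also apply them to subspaces. An $n\times m$ matrix is *MMI optimal* if it maximizes the mutual information with the class, that is, if it minimizes $H$.

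Since $\mathbb E\,\pi_A=\mathbb E\sum_kp(k\mid A^\top X)^2$, we always have

$$P_c(A)\ge \mathbb E\,\pi_A. \tag{1}$$

A *cell* of $\mathbb R^r$ is a cube $z+[0,1)^r$ with $z\in\mathbb Z^r$.

### 2.2. The HOG and KAH models

**Definition 1** (HOG and KAH models [1,4]). Let every class be gaussian with a positive definite covariance matrix.

1. The HOG model holds if these matrices are all equal.
2. The KAH model holds with source dimension $d<n$ if there is a $d$-dimensional subspace such that the component of $X$ orthogonal to it is independent of the pair formed by $\Omega$ and the component of $X$ in it.

For gaussian classes, $H$ and $P_c$ are continuous functions of the subspace, so optimal matrices exist.

**Definition 2** (Worst-case accuracy). Let $1\le r\le m$ and $0<\alpha<1$. Consider all $K$-class HOG problems, in any dimension $n>m$, for which some $n\times r$ matrix $A$ has $P_c(A)\ge\alpha$. We denote by $W_{\rm HOG}(K)$ the infimum of $P_c(B)$ over these problems and their MMI optimal $n\times m$ matrices $B$. The quantity $W_{\rm KAH}(K)$ is defined in the same way.

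### 2.3. The bound from Fano's inequality

The following consequence of the classical inequalities [7,9] is our point of comparison.

**Proposition 1.** *In any $K$-class problem, let $A$ be $n\times r$ with $P_c(A)\ge\alpha$, and let $B$ be an MMI optimal $n\times m$ matrix, $m\ge r$. Then $P_c(B)\ge\frac12K^{-(1-\alpha)}$.*

**Proof.** Adding columns to $A$ cannot increase its equivocation, so $H(B)\le H(A)$. Fano's inequality gives $H(A)\le\log2+(1-\alpha)\log K$. By Eq. (1) and Jensen's inequality, $P_c(B)\ge e^{-H(B)}$. □

The last two steps are each essentially tight under the HOG model. If $(1-\alpha)K$ projected means nearly coincide and the others are far apart, the accuracy is about $\alpha$ and the equivocation is about $(1-\alpha)\log K$. If the projected means form distant tight clusters of size $L$, the accuracy is about $1/L$ and the equivocation is about $\log L$. To do better, we shall compare $B$ with subspaces other than $A$.

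## 3. The HOG model and a guarantee for the MMI criterion

After a linear change of coordinates, a HOG problem takes the form $X=\mu_\Omega+Z$, where $Z\sim\mathcal N(0,I_n)$ is independent of $\Omega$. Let $A$ and $B$ have $r$ and $m$ orthonormal columns respectively, with $r\le m$.

Let $q_A(k)$ be the total prior of the classes $j$ for which $A^\top\mu_j$ lies in the same cell as $A^\top\mu_k$. Define $q_B(k)$ likewise. Let $P$ be the orthogonal projection onto the sum of the column spaces of $A$ and $B$, and put

$$\kappa(k)=\sum_jp_j\Big(1+\frac{\|P(\mu_k-\mu_j)\|^2}{4m}\Big)^{-m/2}.$$

This quantity bounds the average overlap of class $k$ with all classes under a random $m$-dimensional projection within that sum.

**Lemma 1.** *There is a random variable $\xi_A\ge0$ with $\mathbb E\,\xi_A\le 3m/2$ such that*

$$\log\frac{q_A(\Omega)}{p_\Omega}\le-\log\pi_A+\xi_A.$$

*The same holds for $B$.*

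**Lemma 2.** *Some $n\times m$ matrix $U$ satisfies*

$$H(U)\le\mathbb E\log\frac{\kappa(\Omega)}{p_\Omega}+\frac m2.$$

**Lemma 3.** *Put $\Lambda_B=1+\log K$. Put $\Lambda_A=1+\log K$ if $r=m$, and $\Lambda_A=1$ if $r<m$. Then*

$$\mathbb E\,\frac{\kappa(\Omega)}{q_A(\Omega)}\le e^{4m}\Lambda_A,\qquad \mathbb E\,\frac{\kappa(\Omega)}{q_B(\Omega)}\le e^{4m}\Lambda_B.$$

These lemmas are proved in Appendices A.1–A.3. Together they provide one subspace that imitates $A$ where $A$ classifies correctly and imitates $B$ elsewhere, at a cost of about $\log\log K$ in equivocation. An MMI optimal $B$ must do at least as well as this subspace.

**Proposition 2.** *Assume the HOG model, with arbitrary priors and dimension. Let $A$ be $n\times r$ with $P_c(A)\ge\alpha>0$. Let $B$ be $n\times m$, $m\ge r$, with mutual information within $\Delta\ge0$ of the maximum over $n\times m$ matrices. Then*

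$$P_c(B)\ge e^{-(10m+\Delta)/\alpha}\times\begin{cases}(1+\log K)^{-1/\alpha},&m=r,\\[2pt](1+\log K)^{-(1-\alpha)/\alpha},&m>r.\end{cases}\tag{2}$$

**Proof.** Let $S$ be the event that the Bayes rule based on $A^\top X$ is correct, and let $a=\Pr(S)=P_c(A)$. Define

$$R=\frac{\kappa(\Omega)}{\Lambda_Aq_A(\Omega)}\mathbf 1_S+\frac{\kappa(\Omega)}{\Lambda_Bq_B(\Omega)}\mathbf 1_{S^c}.$$

Lemma 3 gives $\mathbb ER\le2e^{4m}$, so $\mathbb E\log R\le5m$. By Lemma 1,

$$\log\frac{\kappa(\Omega)}{p_\Omega}\le\log R+\mathbf 1_S\log\frac{\Lambda_A}{\pi_A}+\mathbf 1_{S^c}\log\frac{\Lambda_B}{\pi_B}+\xi_A+\xi_B.\tag{3}$$

By Lemma 2 and the assumption on $B$, the expectation of the left side is at least $\mathbb E[-\log\pi_B]-\Delta-m/2$.

Let $\pi^*=\max_kp(k\mid A^\top X)$. We have $\pi_A=\pi^*$ on $S$, and $\Pr(S\mid A^\top X)=\pi^*$. Hence

$$\mathbb E[-\mathbf 1_S\log\pi_A]=\mathbb E[-\pi^*\log\pi^*]\le 1/e.$$

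Take expectations in Eq. (3) and cancel the finite term $\mathbb E[-\mathbf 1_{S^c}\log\pi_B]$. This leaves

$$\mathbb E[-\mathbf 1_S\log\pi_B]\le\Delta+\tfrac{17}{2}m+\tfrac1e+a\log\Lambda_A+(1-a)\log\Lambda_B.\tag{4}$$

By Eq. (1) and Jensen's inequality conditional on $S$,

$$P_c(B)\ge\mathbb E[\mathbf 1_S\pi_B]\ge a\exp\Big(-\frac1a\,\mathbb E[-\mathbf 1_S\log\pi_B]\Big).$$

Now use Eq. (4), together with $a\ge e^{-1/(ea)}$ and $\frac{17}2m+\frac2e\le10m$, to obtain

$$P_c(B)\ge e^{-(10m+\Delta)/a}\,\Lambda_A^{-1}\Lambda_B^{-(1-a)/a}.$$

The right side increases with $a$, and $a\ge\alpha$. □

## 4. Sharpness under the HOG model

### 4.1. Covering numbers and a set of Kakeya type

In our constructions, equivocation and accuracy are estimated by counting projected means.

**Lemma 4.** *Let $K$ equiprobable gaussian classes be divided into groups. Suppose group $g$ has $K_g=\beta_gK$ classes, which share a covariance matrix. Let $B$ be $n\times m$. For each group, choose affine coordinates on $\mathbb R^m$ in which its projected covariance matrix is the identity. Suppose that, in these coordinates, its projected means can be covered by $N_g$ balls of radius one, and that each cell contains the projected means of at most $D_g$ of its classes. Then*

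$$\sum_g\beta_g\log\frac{K_g}{N_g}-\frac12\le H(B)\le\sum_g\beta_g\log D_g+C,\qquad P_c(B)\le\frac CK\sum_gN_g,$$

*where $C$ depends only on $m$ and the number of groups.*

We next construct a set that projects onto a full grid in one direction, but has a much smaller projection after a slight tilt. Denote the standard basis of $\mathbb R^{m+1}$ by $e_0,\dots,e_m$. Fix $\lambda\ge1$, let $h$ be a large integer, and put

$$\eta=\frac{\lambda\log h}{h},\qquad\delta=3h^{-\lambda},\qquad J=3hm.\tag{5}$$

Divide the digit positions $0\le j<J$ into $m$ blocks. For $j=3h(i-1)+j'$, with $1\le i\le m$ and $0\le j'<3h$, set

$$i(j)=i,\qquad t_j=\sinh\big(\eta\max\{j'-2h,-h\}\big).$$

Thus $|t_j|\le h^\lambda/2$. Let $w_j$ be any real numbers satisfying

$$|w_j-2^jt_j|\le\eta2^j+2^{h/2}.\tag{6}$$

Write $\varepsilon_j(y)$ for the binary digit of weight $2^j$ of an integer $y\ge0$. For $x\in\{0,\dots,2^J-1\}^m$, define

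$$F(x)=\sum_{j<J}w_j\,\varepsilon_j(x_{i(j)}).$$

Let $\Gamma\subset\mathbb R^{m+1}$ be the set of the $2^{Jm}$ points $(F(x),x)$.

**Lemma 5.** *Let $h$ be sufficiently large in terms of $m$ and $\lambda$. Then $|F|\le h^\lambda2^J$. Moreover, let $\nu$ be a unit vector and $1\le\rho\le2^{h/2}$. The orthogonal projection of $\Gamma$ onto $\nu^\perp$ can be covered by*

1. *$C(2^J/\rho)^m$ balls of radius $\rho$, for every $\nu$;*
2. *$C\eta\,(2^J/\rho)^m$ balls of radius $\rho$, if $\max_{i\ge1}|\nu_i|\ge\delta$.*

*Here $C$ depends only on $m$.*

Lemmas 4 and 5 are proved in Appendices A.4 and A.5.

The following conventions apply in Sections 4 and 5. We fix $0<\alpha<\beta<1$ and a positive integer $s$ such that

$$\beta\,\Pr\big(|\mathcal N(0,1)|<s/2\big)^m\ge\alpha.\tag{7}$$

Suppose that, under some projection of dimension at most $m$, a group of at least $\beta K$ classes has identity covariance and means at distinct points of a cubic lattice of spacing $s$. Rounding to that lattice then achieves accuracy at least $\alpha$, whatever the other classes are.

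Each construction has a small parameter $c\in(0,1)$. The letter $C$ denotes constants independent of $K$ and $c$, and $K$ is taken large after $c$ has been fixed. Group proportions differ from their nominal values by $O(1/K)$, and the effect of this is absorbed in $C$. The groups can be translated separately without affecting any estimate, so all means can be made distinct.

### 4.2. Equal numbers of features

**Proposition 3.** *Let $m\ge1$ and $0<\alpha<\beta<1$. For every sufficiently large $K$ there is a HOG problem in $\mathbb R^{m+1}$, with $K$ equiprobable classes, in which some $m$ features have accuracy at least $\alpha$, while every MMI optimal matrix $B$ with $m$ columns satisfies*

$$P_c(B)=O\bigg(\Big(\frac{\log\log K}{\log K}\Big)^{1/\beta}\bigg).$$

*The implied constant depends only on $\alpha,\beta,m$.*

**Proof.** *Parameters.* Let $h$ be the least integer with $2^{3h}Q^{m-1}\ge K$, where $Q=2^{4h}$. Then $2^{3h}Q^{m-1}\le CK$, and $h$ is of order $\log K$. Take $\lambda=1+1/\beta+1/(1-\beta)$, and define $\eta,\delta$ by Eq. (5).

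Let $L$ be the largest power of two not exceeding $c\,\eta^{-1/\beta}$. Let $L'$ be the least power of two not smaller than $L\eta^{-1/(1-\beta)}$. For large $K$,

$$1/\eta\le L\le L'\le1/\delta.$$

*Two planar sets.* We use the planar case of Lemma 5, which has one block and $J=3h$. For $2^\ell\in\{L,L'\}$, put $w_j=0$ when $j<\ell$. When $j\ge\ell$, let $w_j$ be an odd multiple of $2^{j-\ell}$ nearest to $2^jt_j$. The error in Eq. (6) is at most $h^{2\lambda}\le2^{h/2}$ in the first case and at most $2^{j-\ell}\le\eta2^j$ in the second. So Eq. (6) holds.

Call the resulting integer valued function $F_{2^\ell}$. It satisfies

$$F_{2^\ell}(x)=F_{2^\ell}(x')\iff\lfloor x/2^\ell\rfloor=\lfloor x'/2^\ell\rfloor.\tag{8}$$

Indeed, the digits below $\ell$ do not affect the function. If $j$ is the lowest position at or above $\ell$ at which $x$ and $x'$ differ, the difference of the two values is an odd multiple of $2^{j-\ell}$.

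*The problem.* All covariance matrices are the identity. Let $x$ range over $\{0,\dots,2^{3h}-1\}$ and $z$ over $\{0,\dots,Q-1\}^{m-1}$, with $z$ absent if $m=1$. The two groups have $K_1=\lceil\beta K\rceil$ and $K_2=K-K_1$ classes. Their means are any distinct points of the respective forms

$$\text{group 1: }\ s\,\big(x,\;F_L(x),\;z\big),\qquad\text{group 2: }\ \Big(\frac{F_{L'}(x)}{L},\;\frac xL,\;z\Big).$$

On $e_1^\perp$, the means of group 1 project to distinct points of $s\mathbb Z^m$. Hence $P_c(e_1^\perp)\ge\alpha$ by Eq. (7).

On $e_0^\perp$, we may take $D_1=L$ by Eq. (8), and clearly $D_2=L$. Lemma 4 gives

$$H(e_0^\perp)\le\log L+C.\tag{9}$$

*An arbitrary subspace.* Any $m$-dimensional subspace $B$ of $\mathbb R^{m+1}$ contains a unit vector $u=u_0e_0+u_1e_1$. Let $n_g$ be the number of unit intervals needed to cover the values $u^\top\mu$ over the means of group $g$. All means have norm at most $CQ$. Covering the other $m-1$ directions of $B$ by a grid therefore allows us to take

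$$N_g\le CQ^{m-1}n_g\le CK\,2^{-3h}n_g.\tag{10}$$

There are three cases.

(i) *$|u_0|\ge\delta$ and $|u_1|\ge\delta$.* In the plane, the condition in part 2 of Lemma 5 says that $u$ has a component of size at least $\delta$ along the axis carrying $F$. It holds here for both groups. With $\rho=1$ and $\rho=L$ respectively, we get

$$n_1\le C\eta2^{3h},\qquad n_2\le C\eta2^{3h}/L.$$

Eq. (10) and Lemma 4 then yield

$$H(B)\ge\log\frac1\eta+(1-\beta)\log L-C\ge\log L+\beta\log\frac1c-C.\tag{11}$$

(ii) *$|u_1|<\delta$.* The means of group 2 with a given value of $\lfloor x/L'\rfloor$ project along $u$ into an interval of length at most $\delta L'/L\le1$. Thus $n_2\le2^{3h}/L'$. Taking $N_1=K_1$, we obtain $H(B)\ge(1-\beta)\log L'-C$. By the choice of $L'$, Eq. (11) holds again.

(iii) *$|u_0|<\delta$.* The means of group 1 with a given value of $\lfloor x/L\rfloor$ project along $u$ into an interval of length at most $s\delta L\le s$. Thus $n_1\le C2^{3h}/L$. Part 1 of Lemma 5 gives $n_2\le C2^{3h}/L$. By Eq. (10) and Lemma 4, $P_c(B)\le C/L$.

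Fix $c$ so small that the right side of Eq. (11) exceeds that of Eq. (9). Every MMI optimal subspace then falls under case (iii), and has accuracy $O(\eta^{1/\beta})$. Finally, $\eta$ is of order $\log\log K/\log K$. □

### 4.3. Additional features

By Proposition 2, giving MMI one feature more than its competitor lowers the exponent by one. No fixed number of further features lowers it again.

**Proposition 4.** *Let $m\ge2$ and $0<\alpha<\beta<1$. For every sufficiently large $K$ there is a HOG problem in $\mathbb R^{m+1}$, with $K$ equiprobable classes, in which a single feature has accuracy at least $\alpha$, while every MMI optimal matrix $B$ with $m$ columns satisfies*

$$P_c(B)=O\bigg(\Big(\frac{\log\log K}{\log K}\Big)^{(1-\beta)/\beta}\bigg).$$

*The implied constant depends only on $\alpha,\beta,m$.*

**Proof.** Put $K_1=\lceil\beta K\rceil$ and $K_2=K-K_1$. Let $h$ be the least integer with $2^{3hm^2}\ge K_2$. Form the set $\Gamma\subset\mathbb R^{m+1}$ with $\lambda=1/\beta$ and $w_j=2^jt_j$. It has between $K_2$ and $CK_2$ points. Let

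$$L=\lfloor c\,\eta^{-(1-\beta)/\beta}\rfloor,$$

so that $1\le L\le1/\delta$ for large $K$.

All covariance matrices are the identity. The means of group 1 are

$$s\big(k\,e_0+\lfloor k/L\rfloor e_1\big),\qquad 0\le k<K_1.$$

The means of group 2 are any $K_2$ points of $L^{-1}\Gamma$. By Eq. (7), the feature $e_0$ has accuracy at least $\alpha$.

On $e_0^\perp$ we may take $D_1=L$ and $D_2=L^m$, so

$$H(e_0^\perp)\le\beta\log L+(1-\beta)\,m\log L+C.$$

Let $\nu$ be a unit vector with $\max_{i\ge1}|\nu_i|\ge\delta$. On $\nu^\perp$, part 2 of Lemma 5 with $\rho=L$ gives $N_2\le C\eta K_2/L^m$. Taking $N_1=K_1$, we find

$$H(\nu^\perp)\ge(1-\beta)\Big(\log\frac1\eta+m\log L\Big)-C\ge H(e_0^\perp)+\beta\log\frac1c-C.$$

For small $c$, such a subspace is not MMI optimal.

Hence every MMI optimal subspace $\nu^\perp$ has $\max_{i\ge1}|\nu_i|<\delta$, and the projection of $e_0$ onto it has length at most $\sqrt m\,\delta$. The means of group 1 with a given value of $\lfloor k/L\rfloor$ therefore project to a set of diameter at most $sL\sqrt m\,\delta\le s\sqrt m$. This gives $N_1\le CK/L$. Part 1 of Lemma 5 gives $N_2\le CK/L^m$. By Lemma 4, $P_c(\nu^\perp)\le C/L$, which is the stated bound. □

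## 5. The KAH model and comparison of the models

### 5.1. Sharpness of the Fano exponent

The proof of Proposition 2 combines two subspaces without increasing the noise. When the covariance matrices differ, a direction that is useful for one group may carry very large noise for another, and this is no longer possible.

**Proposition 5.** *Let $m\ge1$, $0<\alpha<1$ and $0<\theta<1-\alpha$. For every sufficiently large $K$ there is a KAH problem with $K$ equiprobable classes and source dimension $m+1$ in which a single feature has accuracy at least $\alpha$, while every MMI optimal matrix $B$ with $m$ columns has $P_c(B)=O(K^{-\theta})$. The implied constant and the number of different covariance matrices depend only on $\alpha,\theta,m$.*

**Proof.** Choose $\beta\in(\alpha,1)$ and an integer $T\ge m$ such that

$$(1-\beta)\,\frac{T-m+1}{T}\ge\theta.$$

We first work in $\mathbb R^{m+1}$. Let $v_0=e_0$, and choose unit vectors $v_1,\dots,v_T\in e_0^\perp$ of which any $m$ are linearly independent. Together with $v_0$, any $m$ of them form a basis. By compactness, there is $\tau>0$ with the following property: if a unit vector $\nu$ has $|\nu^\top v_0|\le\tau$, then $|\nu^\top v_g|\le\tau$ for at most $m-1$ indices $g\ge1$.

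Let group 0 have $K_0=\lceil\beta K\rceil$ classes, and divide the other classes as evenly as possible among groups $1,\dots,T$. Put $L=\lfloor cK^\theta\rfloor$ and $M=sK/\tau$. Group $g$ has covariance matrix

$$\Sigma_g=v_gv_g^\top+M^2(I-v_gv_g^\top).$$

Its means, indexed by $0\le k<K_g$, are

$$sk\,v_0+M\lfloor k/L\rfloor e_1\quad(g=0),\qquad\qquad (k/L)\,v_g\quad(g\ge1).$$

By Eq. (7), the feature $e_0$ has accuracy at least $\alpha$. On $e_0^\perp$ we may take $D_g=L$ for all $g$, so $H(e_0^\perp)\le\log L+C$.

Now project onto an arbitrary $\nu^\perp$. In the coordinates of Lemma 4, the image of a vector $y$ has length at most $(y^\top\Sigma_g^{-1}y)^{1/2}$, because a linear map cannot increase Mahalanobis length. In particular, the image of $v_g$ has length at most one. So we may always take

$$N_g\le\lceil K_g/L\rceil\qquad(g\ge1).\tag{12}$$

Suppose that $|\nu^\top v_g|>\tau$. The vector $v_g-\nu/(\nu^\top v_g)$ has the same image as $v_g$. It is orthogonal to $v_g$ and has norm at most $1/\tau$. The image of $v_g$ thus has length at most $1/(M\tau)=1/(sK)$. In this situation we may take $N_g=1$ if $g\ge1$, and $N_0\le\lceil K_0/L\rceil$ if $g=0$.

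If $|\nu^\top v_0|\le\tau$, at least $T-m+1$ of the groups $g\ge1$ therefore have $N_g=1$. Lemma 4 gives $H(\nu^\perp)\ge\theta\log K-C$, which exceeds $H(e_0^\perp)$ for small $c$. Hence every MMI optimal subspace has $|\nu^\top v_0|>\tau$. For such a subspace Eq. (12) also holds for $g=0$, and Lemma 4 gives $P_c(\nu^\perp)\le C/L$.

To meet the requirement $d<n$, append an independent standard gaussian coordinate. Any $m$ features of the enlarged observation are a function of this coordinate and of the projection onto some hyperplane $\nu^\perp\subset\mathbb R^{m+1}$. That hyperplane has no larger equivocation and no smaller accuracy than the features. If the features are MMI optimal, so is the hyperplane, and the bound carries over. □

### 5.2. The worst-case accuracy under the two models

**Proposition 6.** *Fix $0<\alpha<1$ and $1\le r\le m$. As $K\to\infty$,*

$$W_{\rm HOG}(K)=\begin{cases}(\log K)^{-1/\alpha+o(1)},&m=r,\\[2pt](\log K)^{-(1-\alpha)/\alpha+o(1)},&m>r,\end{cases}\qquad\qquad W_{\rm KAH}(K)=K^{-(1-\alpha)+o(1)}.$$

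*The same formulas hold if only equiprobable classes are admitted.*

**Proof.** The lower bounds are Proposition 2, with $\Delta=0$, and Proposition 1. The upper bounds follow from Propositions 3–5, because $\beta$ may be arbitrarily close to $\alpha$ and $\theta$ arbitrarily close to $1-\alpha$. Where a construction provides a single accurate feature, we extend it to $r$ features, which cannot lower its accuracy. □

## 6. Examples

**Example 1.** Let $0<\epsilon<1$ and $m\ge1$. Apply Proposition 3 (for $m=1$) or Proposition 4 (for $m\ge2$) with $\alpha=1-\epsilon$ and large $K$. This gives equiprobable classes in $\mathbb R^{m+1}$, all with identity covariance, for which one linear feature has error at most $\epsilon$. Every MMI optimal set of $m$ features has error at least $1-\epsilon$. With $m+1$ features nothing would be lost. Thus, if the condition $m\ge d$ of Ref. [4] is weakened to $m\ge d-1$, the excess error of MMI can be arbitrarily close to one, even under the HOG model.

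**Example 2.** Take $\alpha=1/2$ and $r=1$, and ask how many classes are needed to bring the accuracy of MMI below a small $\epsilon$. By Proposition 6, the least number under the HOG model is $\exp(\epsilon^{-1/2+o(1)})$ for $m=1$, and $\exp(\epsilon^{-1+o(1)})$ for each fixed $m\ge2$. Under the KAH model it is only $\epsilon^{-2+o(1)}$, for each fixed $m$.

**Example 3.** LDA and HDA, which coincide under the HOG model, have no guarantee like Eq. (2). This is the familiar effect of outlying classes [5]. Use identity covariances and equal priors. Place $K-2m$ means on the $e_0$ axis, with spacing $s$ and symmetrically about the origin, and place the others at $\pm Me_1,\dots,\pm Me_m$. For large $M$, the leading eigenvectors of the between-class scatter matrix span $e_0^\perp$. This subspace has only $2m+1$ different projected means, so its accuracy is at most $(2m+1)/K$. The accuracy of the feature $e_0$ tends to one as $s$ and $K$ grow.

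## 7. Discussion and prospects

### 7.1. The criteria when there are too few features

Under the HOG model, LDA, HDA and MMI are equivalent for $m\ge K-1$ [4]. For fixed $m$ and many classes they separate. LDA and HDA can fall to within a constant factor of random guessing, while MMI keeps an accuracy that is a negative power of $\log K$. By Proposition 2, this remains true if the mutual information is maximized only to within a bounded additive error. Proposition 5 shows that the protection depends on the common covariance matrix, and is lost for general gaussian classes.

### 7.2. Prospects

The results identify exponents for fixed $\alpha$ and $m$. The constant $e^{-10m/\alpha}$ has not been optimized, so Eq. (2) improves on Proposition 1 numerically only for very large $K$. The constructions also need large $K$. We have not determined the factors hidden in the $o(1)$ terms, the worst case when $m$ grows with $K$, or the behaviour when $\alpha$ tends to one with $K$. Estimation from samples and the cost of maximizing the mutual information are separate questions that we have not addressed.

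## Summary

We have compared $m$ features chosen by mutual information with $r\le m$ features of accuracy at least $\alpha\in(0,1)$, for fixed $\alpha,r,m$ and a growing number $K$ of gaussian classes. With a common covariance matrix, the worst-case accuracy decays as a power of $\log K$. The exponent is $1/\alpha$ when $m=r$ and $(1-\alpha)/\alpha$ when $m>r$. The guarantee comes from a random subspace that combines the two sets of features, and class means of Kakeya type show that it is sharp. With different covariance matrices, the worst case decays as a power of $K$, with the exponent $1-\alpha$ of Fano's inequality.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

Condition on $\Omega=k$ and put $u_j=A^\top(\mu_j-\mu_k)$. Bayes' formula gives

$$\frac1{\pi_A}=\sum_j\frac{p_j}{p_k}\exp\Big(u_j^\top A^\top Z-\frac{\|u_j\|^2}2\Big).$$

Keep only the classes whose projected means lie in the cell of $A^\top\mu_k$. For these, $\|u_j\|^2\le r$. Let $\bar u_k$ be the average of their vectors $u_j$ with weights $p_j/q_A(k)$. By Jensen's inequality,

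$$\frac1{\pi_A}\ge\frac{q_A(k)}{p_k}\exp\Big(\bar u_k^\top A^\top Z-\frac r2\Big).$$

Take $\xi_A=r/2+|\bar u_\Omega^\top A^\top Z|$. Since $\|\bar u_k\|\le\sqrt r$, its expectation is at most $r/2+\sqrt r\le3m/2$. The proof for $B$ is the same, with $m$ in place of $r$. □

### A.2. Proof of Lemma 2

Let $U$ have $m$ orthonormal columns, and let $f$ be the density of $U^\top X$. Writing the mutual information as a difference of differential entropies gives

$$H(U)=\mathbb E\log\frac{f(U^\top X)}{p_\Omega}+\frac m2\log(2\pi e).$$

Gaussian convolution gives

$$\mathbb E[f(U^\top X)\mid\Omega=k]=(4\pi)^{-m/2}\sum_jp_je^{-\|U^\top(\mu_k-\mu_j)\|^2/4}.$$

Apply Jensen's inequality within each class, as in the standard entropy bound for gaussian mixtures [18]. Since $\log(e/2)<1$,

$$H(U)\le\sum_kp_k\log\Big(\frac1{p_k}\sum_jp_je^{-\|U^\top(\mu_k-\mu_j)\|^2/4}\Big)+\frac m2.\tag{A.1}$$

The range of $P$ has dimension $D$ with $m\le D\le2m$. Let the columns of $U$ span a uniformly random $m$-dimensional subspace of it. For a fixed vector $v$, the variable $\|U^\top v\|^2$ has the law of $b\|Pv\|^2$, where

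$$b=\frac{G_1^2+\dots+G_m^2}{\|G\|^2},\qquad G\sim\mathcal N(0,I_D).$$

The variable $b$ is independent of $\|G\|^2$, whose mean is $D$. For $y\ge0$, Jensen's inequality conditional on $b$ therefore gives

$$(1+2y)^{-m/2}=\mathbb E\,e^{-yb\|G\|^2}\ge\mathbb E\,e^{-ybD}\ge\mathbb E\,e^{-2myb}.$$

With $y=\|Pv\|^2/(8m)$, this reads

$$\mathbb E_U\,e^{-\|U^\top v\|^2/4}\le\Big(1+\frac{\|Pv\|^2}{4m}\Big)^{-m/2}.$$

Average Eq. (A.1) over $U$ and use the concavity of the logarithm. The asserted bound holds on average, and hence for some $U$. □

### A.3. Proof of Lemma 3

It is enough to treat $A$, since the argument for $B$ is that for $r=m$. Put $\psi(u)=(1+\|u\|^2/(4m))^{-m/2}$ for $u\in\mathbb R^r$. As $\|Pv\|\ge\|A^\top v\|$,

$$\mathbb E\,\frac{\kappa(\Omega)}{q_A(\Omega)}\le\sum_jp_j\sum_k\frac{p_k}{q_A(k)}\,\psi(A^\top\mu_k-A^\top\mu_j).\tag{A.2}$$

The function $\psi^{-1/m}$ is at least one and has Lipschitz constant $1/(2\sqrt m)$. Hence $\psi$ varies by a factor of at most $(3/2)^m$ on any translate of a cell. The weights $p_k/q_A(k)$ sum to one within each occupied cell, and at most $K$ cells are occupied. The inner sum in Eq. (A.2) is therefore at most

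$$(3/2)^m\int_E\psi(u)\,du,$$

for some set $E\subset\mathbb R^r$ of volume at most $K$.

Put $\rho=2\sqrt m$, so that $\psi(u)\le\min\{1,(\rho/\|u\|)^m\}$. The volume $V$ of the ball of radius $\rho$ in $\mathbb R^r$ satisfies

$$V\le e^{m/2}\int e^{-\|u\|^2/8}du\le(8\pi e)^{m/2}\le9^m.$$

If $r<m$, integration in polar coordinates gives

$$\int_{\mathbb R^r}\psi\le V\Big(1+\frac r{m-r}\Big)\le m9^m.$$

If $r=m$, the ball of radius $\rho K^{1/m}$ contributes at most $V(1+\log K)$. Outside this ball $\psi\le1/K$, so the rest of $E$ contributes at most one.

The inner sum is thus at most $27^m$ in the first case and $15^m(1+\log K)$ in the second. Since $27<e^4$, the lemma follows. □

### A.4. Proof of Lemma 4

Write $Y=B^\top X$. Assign each class to one covering ball of its group, and let $\Theta$ record the group and the ball of $\Omega$. With $\mathcal H$ and $\mathcal I$ denoting entropy and mutual information,

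$$H(B)\ge\mathcal H(\Omega\mid Y,\Theta)=\mathcal H(\Omega\mid\Theta)-\mathcal I(\Omega;Y\mid\Theta).$$

The first term is at least $\sum_g\beta_g\log(K_g/N_g)$. Given $\Theta$, the law of each class has Kullback–Leibler divergence at most $1/2$ from the unit gaussian centred on the ball. Hence $\mathcal I(\Omega;Y\mid\Theta)\le1/2$. This proves the lower bound on $H(B)$.

For the upper bound, reveal the group. This lowers the equivocation by at most the logarithm of the number of groups. In the coordinates of group $g$ we have $Y=V+Z'$, where $V$ is the projected mean and $Z'$ is standard gaussian. Given $Y$, the cell of $V$ is determined by the integer vector $\lfloor V\rfloor-\lfloor Y\rfloor$. Each coordinate of this vector has mean absolute value at most two, and so has bounded entropy. Given the cell, the class has entropy at most $\log D_g$. This proves the upper bound.

Finally, $P_c(B)=K^{-1}\int\max_kp(y\mid k)\,dy$. Bound the maximum by the sum of the maxima over the covering balls. Each ball contributes at most

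$$\int_{\mathbb R^m}\sup_{\|v\|\le1}(2\pi)^{-m/2}e^{-\|y-v\|^2/2}\,dy$$

to the integral. This is finite and depends only on $m$. □

### A.5. Proof of Lemma 5

By Eq. (6), for large $h$,

$$|F|\le2^Jh^\lambda/2+\eta2^J+J2^{h/2}\le h^\lambda2^J.$$

Let $\Pi$ be the orthogonal projection onto $\nu^\perp$, and put $\nu_*=\max_{i\ge1}|\nu_i|$. Then

$$\|\Pi e_0\|=\sqrt{1-\nu_0^2}\le\sqrt m\,\nu_*.\tag{A.3}$$

If $\nu_*<\delta$, these two bounds place $\Pi\Gamma$ in a ball of radius $4\sqrt m\,2^J$, which gives part 1. For $\nu_*\ge\delta$, part 1 follows from part 2, which we now prove.

Choose $i\ge1$ with $|\nu_i|=\nu_*$, and write $t=\nu_0/\nu_i=\sinh\sigma$. Since $|t|\le h^\lambda/3\le\sinh(\eta h)$, we have $|\sigma|\le\eta h$. Also

$$\cosh\sigma=\sqrt{1+t^2}\le1/\nu_*.$$

Set

$$j_*=3h(i-1)+2h+\lceil\sigma/\eta\rceil,$$

so that $3h(i-1)+h\le j_*\le3hi$. Fixing all digits in positions $j\ge j_*$ splits $\Gamma$ into $2^{(J-j_*)m}$ translates of

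$$\Gamma_*=\big\{(F(x),x):x\in\{0,\dots,2^{j_*}-1\}^m\big\}.$$

We claim that, on $\Gamma_*$,

$$|F(x)-tx_i|\le15\,\eta\,2^{j_*}/\nu_*.\tag{A.4}$$

Expand both $F(x)$ and $tx_i$ in binary digits. There are three contributions to their difference.

First, replacing each $w_j$ by $2^jt_j$ changes $F(x)$ by at most $\eta2^{j_*}+J2^{h/2}$. Since $j_*\ge h$, this is at most $2\eta2^{j_*}$ for large $h$.

Second, the positions in blocks before block $i$ satisfy $j<j_*-h$. They contribute at most

$$\sum_{j<j_*-h}2^j(|t_j|+|t|)\le h^\lambda2^{j_*-h}\le\eta2^{j_*}.$$

Third, consider a position $j=j_*-l$ in block $i$, with $l\ge1$. The argument of the hyperbolic sine defining $t_j$ differs from $\sigma$ by at most $\eta l$. The truncation at $-\eta h$ cannot increase this difference, because $\sigma\ge-\eta h$. The mean value theorem and the inequality $\cosh(\sigma+y)\le e^{|y|}\cosh\sigma$ give

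$$|t_j-t|\le\eta l\,e^{\eta l}\cosh\sigma.$$

For large $h$ we have $e^\eta\le3/2$. These positions therefore contribute at most

$$\eta2^{j_*}\cosh\sigma\sum_{l\ge1}l(3/4)^l=12\,\eta2^{j_*}\cosh\sigma.$$

Adding the three contributions proves Eq. (A.4).

Since $\Pi\nu=0$, we have

$$\Pi\big(F(x),x\big)=(F(x)-tx_i)\,\Pi e_0+\sum_{k\ne0,i}\Big(x_k-x_i\frac{\nu_k}{\nu_i}\Big)\Pi e_k.$$

On $\Gamma_*$, the first term has norm at most $15\sqrt m\,\eta2^{j_*}$, by Eqs. (A.3) and (A.4). The sum lies in a fixed subspace of dimension at most $m-1$, and has norm at most $2m2^{j_*}$. Thus $\Pi\Gamma_*$ is contained in a box with one side $C\eta2^{j_*}$ and $m-1$ sides $C2^{j_*}$.

For large $h$ we have $\rho\le2^{h/2}\le\eta2^{j_*}$. The box can then be covered by $C\eta(2^{j_*}/\rho)^m$ balls of radius $\rho$. Multiplying by the number $2^{(J-j_*)m}$ of translates proves part 2. □

## References

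[1] N. Kumar, A.G. Andreou, Heteroscedastic discriminant analysis and reduced rank HMMs for improved speech recognition, Speech Commun. 26 (1998) 283–297.

[2] K. Torkkola, Feature extraction by non-parametric mutual information maximization, J. Mach. Learn. Res. 3 (2003) 1415–1438.

[3] M. Chen, W. Carson, M. Rodrigues, R. Calderbank, L. Carin, Communications inspired linear discriminant analysis, in: Proceedings of ICML, 2012, arXiv:1206.6397.

[4] S. Petridis, S.J. Perantonis, On the relation between discriminant analysis and mutual information for supervised linear feature extraction, Pattern Recognition 37 (2004) 857–874.

[5] M. Loog, R.P.W. Duin, R. Haeb-Umbach, Multiclass linear dimension reduction by weighted pairwise Fisher criteria, IEEE Trans. Pattern Anal. Mach. Intell. 23 (2001) 762–766.

[6] O.C. Hamsici, A.M. Martinez, Bayes optimality in linear discriminant analysis, IEEE Trans. Pattern Anal. Mach. Intell. 30 (2008) 647–657.

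[7] T.M. Cover, J.A. Thomas, Elements of Information Theory, Wiley, New York, 1991.

[8] M.E. Hellman, J. Raviv, Probability of error, equivocation, and the Chernoff bound, IEEE Trans. Inform. Theory 16 (1970) 368–372.

[9] M. Feder, N. Merhav, Relations between entropy and error probability, IEEE Trans. Inform. Theory 40 (1994) 259–266.

[10] B. Frénay, G. Doquire, M. Verleysen, Theoretical and empirical study on the potential inadequacy of mutual information for feature selection in classification, Neurocomputing 112 (2013) 64–78.

[11] R. Kaufman, On Hausdorff dimension of projections, Mathematika 15 (1968) 153–155.

[12] J.M. Marstrand, Some fundamental geometrical properties of plane sets of fractional dimensions, Proc. London Math. Soc. (3) 4 (1954) 257–302.

[13] T. Orponen, Projections of planar sets in well-separated directions, arXiv:1504.07189, 2015.

[14] E. Sawyer, Families of plane curves having translates in a set of measure zero, Mathematika 34 (1987) 69–76.

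[15] U. Keich, On $L^p$ bounds for Kakeya's maximal function and the Minkowski dimension in $\mathbb R^2$, Bull. London Math. Soc. 31 (1999) 213–221.

[16] C.J. Bishop, Another Besicovitch–Kakeya set, note, Stony Brook University.

[17] K.J. Falconer, Sets with prescribed projections and Nikodym sets, Proc. London Math. Soc. (3) 53 (1986) 48–64.

[18] M.F. Huber, T. Bailey, H. Durrant-Whyte, U.D. Hanebeck, On entropy approximation for Gaussian mixture random vectors, in: Proceedings of the IEEE International Conference on Multisensor Fusion and Integration for Intelligent Systems, 2008, pp. 181–188.
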